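\documentclass[aip,cha,10pt,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Sharp Size Exponent for Phase Locking in Oscillator Chains and Strips with Time-Varying Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Certificates for phase locking under interval uncertainty show that every admissible choice of constant couplings supports a locked state. We determine how much of this guarantee survives when the couplings move. Consider the first-order Kuramoto model on a chain, or on a strip with any fixed connected cross-section, of length $N$. Let the couplings vary independently in $[1,\Lambda]$, $\Lambda>1$, at rates at most $\nu$. With constant couplings, the network locks up to a load of order one. With varying couplings, we prove that the largest load at which an initially locked network is guaranteed to keep all phase differences across edges below $\pi/2$ is $N_\nu^{-\beta+o(1)}$ for large $N_\nu=N\min\{1,\sqrt\nu\}$. Here $\beta\in(0,1)$ is the anomalous exponent of Barenblatt's filtration equation, and it depends only on $\Lambda$. For any fixed $\Lambda>1$ and $\nu>0$, a suitable periodic modulation even destroys frequency synchronization at loads $N^{-\beta+o(1)}$. For arbitrary connected networks, we give an explicit edge-wise sufficient condition that remains valid under every admissible time dependence.
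\end{abstract}

\maketitle

\begin{quotation}
The links of an oscillator network are seldom constant. A natural way to deal with this is to check that the network synchronizes for every value the links can take. We show that this check is not enough. Small, slow, coordinated changes of the links can concentrate stress on a single link until its two ends slip past each other. In a long enough chain, this is possible at any nonzero level of transmitted flow. For chains and strips, we find the exact exponent with which the safe load falls as the network grows, and we find how slowly the links must change to avoid the loss.
\end{quotation}

\section{Introduction}

For constant and known couplings, there are many rigorous conditions for phase locking in Kuramoto networks~\cite{DB,Hartmann,Bacic1}. Ba\v{c}i\'c \emph{et al.}~\cite{Bacic2} recently treated couplings that are only known to lie in given intervals, motivated by links that vary in time or respond to the state of the network. Their criterion guarantees a locked state for each constant choice of couplings. On a tree, it compares each flow with the lower coupling bound of its edge, so the size of the network plays no role. It leaves open whether a network stays synchronized while its couplings actually move through these intervals.

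Less is known about this dynamical question. Lu and Atay~\cite{LuAtay} prove stability under time-varying couplings, provided that the phases stay close together. Their test for this proviso requires any two nodes to be adjacent or to share a neighbor. In the other direction, modulated links can destabilize oscillators that have inertia or amplitude dynamics, for instance by parametric resonance~\cite{Lucas,Chik}. In the first-order model no such instability exists, because the flow is contracting as long as the phase differences across edges stay below $\pi/2$.

Here we answer the question for chains and for strips of fixed cross-section, with couplings that vary independently in $[1,\Lambda]$. The worst-case safe load for an initially locked network decays as a power of the length, and we determine the exponent and the dependence on the rate of variation (Theorem~\ref{thm:main}). The destabilizing mechanism is local. It operates in any network containing a sufficiently long, evenly loaded unbranched path (Theorem~\ref{thm:slip}). We also derive a sufficient condition for general connected networks that allows arbitrary time dependence (Theorem~\ref{thm:general}).

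The exponent itself is classical. It comes from Barenblatt's filtration equation~\cite{BS,KPV}, and it also governs the concentration of controlled martingales~\cite{GPZ,AZ}. Krylov~\cite{Krylov} used the associated self-similar solution to bound transition probabilities and to disprove Sobolev estimates for one-dimensional parabolic equations; see Ref.~\cite{DongLi} for recent work on such equations. We take this solution from his paper. Our lower bound on the safe load also borrows the compactness method of Avellaneda and Lin~\cite{AL} and an energy argument from compensated compactness~\cite{Tartar}.

\section{Fundamentals and Background}

Let $E$ be the node-edge incidence matrix of a connected graph. We study
\begin{align}
 \dot\theta=\omega-EK(t)\sin x,\qquad x=E^\top\theta,
 \label{eq:model}
\end{align}
where $\sum_n\omega_n=0$ and $K(t)$ is diagonal. Phases are real numbers, so a slip by $2\pi$ is visible in $x$. A \emph{modulation} is a measurable function $K(t)$ with $0<\underline K_e\le K_e(t)\le\overline K_e$. It has \emph{rate} $\nu$ if every $K_e$ is $\nu$-Lipschitz, and $\nu=\infty$ means no restriction. State-dependent couplings are included, since along any solution they are functions of time.

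A state is \emph{cohesive} if $|x_e|<\pi/2$ on every edge. A network with constant admissible couplings is \emph{frozen}, and a cohesive equilibrium of it is a \emph{locked state}. The frozen dynamics is the gradient flow of $-\omega^\top\theta-\sum_eK_e\cos x_e$. The Hessian of this function is positive definite on the convex set of cohesive states, modulo a common phase shift. Up to this shift, a locked state is therefore unique and exponentially stable. We measure the \emph{load} by
\begin{align}
 \sigma(\omega)=\min\{\|f\|_\infty:\ Ef=\omega\}.
\end{align}

Fix a finite connected graph $H$. The \emph{strip} of length $N\ge2$ consists of $N$ copies of $H$, called layers, with nodes $(n,i)$. Longitudinal edges join $(n,i)$ to $(n+1,i)$ and are oriented so that $x_{n,i}=\theta_{n+1,i}-\theta_{n,i}$. We assign such an edge to layer $n$. If $H$ is a single node, the strip is a chain. On strips, all couplings range over $[1,\Lambda]$ with $\Lambda>1$, which fixes the unit of time.

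We compare two thresholds. The \emph{frozen threshold} $\sigma_{\rm fr}(N)$ is the supremum of all $\sigma$ such that every frozen network with load at most $\sigma$ has a locked state. The \emph{dynamic threshold} $\sigma_{\rm dyn}(N,\nu)$ is defined in the same way, with one more requirement: for every modulation of rate $\nu$, the solution starting at the locked state of $K(0)$ stays cohesive for all $t\ge0$. The relevant size is
\begin{align}
 N_\nu=\max\bigl\{1,\;N\min\{1,\sqrt\nu\}\bigr\}.
\end{align}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Lambda$, on $H$, and on the auxiliary exponents $b,b'$ used below.

\section{Rigorous results}

We start from the self-similar solution of Barenblatt's equation. The following statement collects Lemmas 3.3, 3.5, 5.1 and 5.3 and Theorem 2.9 of Ref.~\cite{Krylov}, where the parameter is $\gamma=1-b$.

\begin{thm}[Barenblatt profile~\cite{Krylov}]
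\label{thm:profile}
For $0<b<1$, let $I(\xi)=\int_0^\infty\tau^{b-1}e^{-2\xi\tau-\tau^2}d\tau$. The second derivatives of $e^{-\xi^2}[I(\xi)+I(-\xi)]$ and $e^{-\xi^2}I(\xi)$ each have exactly one positive zero, $\xi_0$ and $\xi_1$ respectively, and these zeros are simple. The ratio $\Lambda_b=(\xi_0/\xi_1)^2$ exceeds $1$. It tends to $1$ as $b\to0$ and to $\infty$ as $b\to1$.

There is an even, positive $C^2$ function $\varphi$ that is concave and proportional to $e^{-\xi^2}[I(\xi)+I(-\xi)]$ for $|\xi|\le\xi_0$, and convex and proportional to $e^{-\xi^2/\Lambda_b}I(|\xi|/\sqrt{\Lambda_b})$ for $|\xi|>\xi_0$. It satisfies
\begin{align}
 \hat a\varphi''+2\xi\varphi'+2(1-b)\varphi=0,
 \label{eq:ode}
\end{align}
where $\hat a=1$ for $|\xi|\le\xi_0$ and $\hat a=\Lambda_b$ otherwise.
\end{thm}

With $m(\xi)=\exp\int_0^\xi 2\tau/\hat a(\tau)\,d\tau$, Eq.~\eqref{eq:ode} becomes
\begin{align}
 (m\varphi')'=-2(1-b)\,m\varphi/\hat a .
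 \label{eq:sl}
\end{align}
The map $b\mapsto\Lambda_b$ is continuous because the zeros are simple. It is also injective. Suppose that $\Lambda_{b_1}=\Lambda_{b_2}$. The signs of $\varphi_1''$ give $\hat a_2\varphi_1''+2\xi\varphi_1'+2(1-b_1)\varphi_1\le0$. Multiply by $m_2\varphi_2/\hat a_2$, integrate by parts and use Eq.~\eqref{eq:sl}. The boundary terms vanish because $\varphi_1$ has Gaussian decay, and we get $b_2\le b_1$. By symmetry, $b_1=b_2$.

Thus $\Lambda_b$ is strictly increasing, and we \emph{define} $\beta=\beta(\Lambda)\in(0,1)$ by $\Lambda_\beta=\Lambda$. The zeros $\xi_0,\xi_1$ solve $\xi F'/F=2\xi^2-1+b$ with $F=I(\xi)+I(-\xi)$ and $F=I(\xi)$. Inserting $I=1/b+O(1)$ gives the known expansion
\begin{align}
 \beta=\sqrt{\frac{2}{\pi e}}\,(\Lambda-1)+O\bigl((\Lambda-1)^2\bigr).
 \label{eq:small}
\end{align}

\subsection{A bound on the amplification of phase differences}

We first show that constant couplings cannot amplify phase differences on a strip. The proof is a weighted energy estimate of Saint-Venant type.

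\begin{lem}
\label{lem:frozen}
On a strip, let $x=E^\top\theta$ satisfy $E(ax)=Ef$ with $a_e\in[1/2,\Lambda]$. Then $\|x\|_\infty\le C\|f\|_\infty$. Moreover, if $\sigma(\omega)\le c$, every frozen network has a locked state, and it satisfies $\|x\|_\infty\le C\sigma(\omega)$.
\end{lem}

\begin{proof}
The flow $z=ax-f$ is divergence free, so $\sum_iz_{n,i}=0$ for each $n$. Fix a layer $j$ and put $w_n=e^{-\alpha|n-j|}$. Pairing $Ez=0$ with $w\theta$ gives
\begin{align*}
 \sum_ew_ez_ex_e=-\sum_n(w_{n+1}-w_n)\sum_iz_{n,i}(\theta_{n,i}-\theta_{n,1}),
\end{align*}
where $w_e$ is the value of $w$ at the head of $e$. Since $H$ is connected, $|\theta_{n,i}-\theta_{n,1}|$ is at most the sum of $|x_e|$ over layer $n$. The right-hand side is therefore at most $C\alpha\|z\|_w\|x\|_w$, where $\|x\|_w^2=\sum_ew_ex_e^2$. For a small fixed $\alpha$, it follows that $\|x\|_w\le C\|f\|_w\le C\|f\|_\infty$. Since $j$ is arbitrary, the first claim follows.

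A locked state satisfies the hypothesis with $a_e=K_e\sin(x_e)/x_e$. For small loads, the resulting bound keeps it away from the boundary of the cohesive set. The implicit function theorem then continues it along the segment from $0$ to $\omega$.
\end{proof}

Next we turn the barrier of Ref.~\cite{Krylov} into a H\"older estimate. Write $Q_\rho=(-\rho,\rho)\times(-\rho^2,0)$.

\begin{lem}
\label{lem:holder}
Let $u,u_y\in L^2(Q_1)$ and let $u_t=(au_y)_y$ hold weakly, with $a(y,t)\in[1,\Lambda]$ measurable. For $\rho\le1/4$, the essential oscillation of $u$ on $Q_\rho$ is at most $C\rho^{1-\beta}\|u_y\|_{L^2(Q_1)}$.
\end{lem}

\begin{proof}
Suppose first that $a$ is smooth. Then $x=u_y$ solves $x_t=(ax)_{yy}$, and Kato's inequality gives $\partial_t|x|\le(a|x|)_{yy}$. By Theorem~\ref{thm:profile} with $b=\beta$, the function
\begin{align*}
 \Phi(y,s)=s^{-(1-\beta)/2}\varphi\bigl(y/(2\sqrt s)\bigr)
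\end{align*}
satisfies $\Phi_s\ge a\Phi_{yy}$ for all $a\in[1,\Lambda]$.

Fix $t_1\in(-\rho^2,0)$. Test Kato's inequality up to time $t_1$ with $\chi\,\Phi(y,t_1-t+\rho^2)$, where the cutoff $\chi\ge0$ equals $1$ on $Q_{1/2}$ and vanishes near the parabolic boundary of $Q_1$. Outside $Q_{1/2}$, the factors $\Phi$ and $\Phi_y$ are bounded uniformly in $\rho$. Hence
\begin{align*}
 \rho^{\beta-1}\int_{-\rho}^{\rho}|u_y(y,t_1)|\,dy\le C\iint_{Q_1}|u_y| .
\end{align*}
This bounds the oscillation in space at each time. By the equation, a smoothly weighted mean of $u$ over $(-\rho,\rho)$ has time derivative at most $C\rho^{-2}\int_{-\rho}^\rho|u_y|\,dy$ in modulus. This bounds the oscillation in time.

For measurable $a$, take smooth $a_k\in[1,\Lambda]$ with $a_k\to a$ almost everywhere. Solve $\partial_tz_k-(a_k\partial_yz_k)_y=((a_k-a)u_y)_y$ with zero parabolic boundary data. The energy estimate gives $z_k\to0$ and $\partial_yz_k\to0$ in $L^2$. Apply the smooth case to $u+z_k$ and let $k\to\infty$.
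\end{proof}

To transfer this estimate to the network, consider
\begin{align}
 \dot u=-E(aE^\top u-F),\qquad a_e(t)\in[1/2,\Lambda],
 \label{eq:lin}
\end{align}
on the infinite strip. A cylinder of radius $r$ is the set $|n-j|\le r$, $t_0-r^2\le t\le t_0$. We write $\av{\cdot}_r$ for the average over it, and $[\cdot]_r$ for the spatial average over $|n-j|\le r$ at time $t_0$. For a function $\psi$ supported on finitely many nodes, the product rule gives
\begin{align}
 \frac{d}{dt}\sum\frac{\psi u^2}{2}=\sum\frac{\dot\psi u^2}{2}
 -\sum_e(aE^\top u-F)_e\bigl[\psi_e(E^\top u)_e+u_e(E^\top\psi)_e\bigr],
 \label{eq:energy}
\end{align}
where $\psi_e,u_e$ are the means over the two ends of $e$. Take for $\psi$ the square of a cutoff, so that $|\dot\psi|\le Cr^{-2}$ and $|(E^\top\psi)_e|\le Cr^{-1}\psi_e^{1/2}$. Young's inequality yields the Caccioppoli estimate
\begin{align}
 r^{-2}[u^2]_{r/2}+\av{|E^\top u|^2}_{r/2}\le C\bigl(r^{-2}\av{u^2}_r+\av{F^2}_r\bigr),\qquad r\ge8.
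 \label{eq:cacc}
\end{align}
For fixed $(j,t_0)$, define $D(r)=r^{-2}\min_{u_0\in\mathbb R}\av{(u-u_0)^2}_r$. The next lemma shows that neither the cycles of the strip nor rapid variation of the couplings can increase the exponent.

\begin{lem}
\label{lem:step}
For $b\in(\beta,1)$ there are $\rho,\delta\in(0,1/16)$ and $r_0\ge1/\rho$ with the following property. If $u$ solves Eq.~\eqref{eq:lin} with $a_e\in[1-\delta,\Lambda]$, and if $r\ge r_0$ and $\|F\|_\infty^2\le\delta D(r)$, then $D(\rho r)\le\rho^{-2b}D(r)$.
\end{lem}

\begin{proof}
We choose $\rho$ at the end. If the claim fails for this $\rho$, there is a sequence of counterexamples with $r\to\infty$ and $\delta\to0$. Subtract a constant and normalize so that $D(r)=r^{-2}\av{u^2}_r=1$. Put $x=E^\top u$ and $g=ax$. Rescale space by $r$, time by $r^2$ and $u$ by $r$. By Eq.~\eqref{eq:cacc}, $x$ and $g$ are then bounded in $L^2(Q_{1/2})$, with a bound depending only on $H$ and $\Lambda$.

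The layer mean of $u/r$, interpolated linearly, is bounded in $L^2_tH^1_y$ on $Q_{1/4}$. Its time derivative is bounded in $L^2_tH^{-1}_y$. By the Aubin--Lions lemma, a subsequence converges strongly in $L^2(Q_{1/4})$ to a function $U$. Differences of $u/r$ within a layer are $O(1/r)$ in $L^2$, so every row of the strip has the same limit. Along a further subsequence, the layer means of $x$ and $g$ over longitudinal edges converge weakly to $U_y$ and to some $G$. The limit satisfies $U_t=G_y$.

Let $\psi\ge0$ be smooth and compactly supported in $Q_{1/4}$. Insert its rescaling into Eq.~\eqref{eq:energy} and integrate over time. Since $F\to0$,
\begin{align*}
 \lim\frac{1}{|H|r^3}\int\sum_e\psi_eg_ex_e\,dt
 =\iint\Bigl(\tfrac12\psi_tU^2-GU\psi_y\Bigr)=\iint\psi\,GU_y .
\end{align*}
The last equality follows by testing $U_t=G_y$ with $\psi U$. On each edge, the bounds on $a_e$ imply
\begin{align*}
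 g_e^2+(1-\delta)\Lambda x_e^2\le(\Lambda+1-\delta)g_ex_e .
\end{align*}
Sum this with the weights $\psi_e$ and discard the transverse edges on the left. Jensen's inequality and weak lower semicontinuity give
\begin{align*}
 \iint\psi\,(G^2+\Lambda U_y^2)\le(\Lambda+1)\iint\psi\,GU_y .
\end{align*}
Thus $(G-U_y)(\Lambda U_y-G)\ge0$ almost everywhere. This means that $G=\bar aU_y$ for a measurable $\bar a\in[1,\Lambda]$.

Lemma~\ref{lem:holder}, rescaled to $Q_{1/4}$, and the strong convergence now give $\limsup D(\rho r)\le C_1\rho^{-2\beta}$. The constant $C_1$ depends only on $H$ and $\Lambda$. Choosing $\rho$ with $C_1\rho^{-2\beta}<\rho^{-2b}$ produces a contradiction.
\end{proof}

\begin{thm}[Bounded amplification]
\label{thm:safe}
Let $b\in(\beta,1)$, and consider a strip with $\sigma(\omega)\le cN_\nu^{-b}$. For every modulation of rate $\nu$, the solution starting at the locked state of $K(0)$ satisfies
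\begin{align}
 \|x(t)\|_\infty\le C\sigma(\omega)N_\nu^{b}<\pi/2\qquad\text{for all }t\ge0.
 \label{eq:safe}
\end{align}
\end{thm}

\begin{proof}
Write $\sigma=\sigma(\omega)$ and choose $f$ with $Ef=\omega$ and $\|f\|_\infty=\sigma$. Take $\rho,\delta,r_0$ from Lemma~\ref{lem:step}, and fix $\gamma\in(0,\pi/3)$ with $\sin(\gamma)/\gamma\ge1-\delta$. By Lemma~\ref{lem:frozen}, the initial state exists and $\|x(0)\|_\infty\le C\sigma$. It suffices to prove the first inequality in Eq.~\eqref{eq:safe} on any interval $[0,T]$ on which $\|x\|_\infty\le\gamma$. For small $c$, continuity then shows that $\|x\|_\infty$ never reaches $\gamma$.

Extend $\theta$ and $K$ as constants to negative times. Extend them to the infinite strip by repeated reflection, with $x=f=0$ on the edges between mirror images. Then $\theta$ solves Eq.~\eqref{eq:lin} for $t\le T$, with $F=f$ and $a_e=K_e\sin(x_e)/x_e\in[1-\delta,\Lambda]$. All cylinders below have $t_0\le T$.

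\emph{Step 1: averages.} Normalize $\theta$ to have mean zero on the finite strip. There we have $\frac{d}{dt}\|\theta\|_2^2\le-c\|x\|_2^2+C\sigma^2N$ and the Poincar\'e inequality $\|\theta\|_2\le CN\|x\|_2$. Together with the initial bound, these give $\|\theta\|_2^2\le C\sigma^2N^3$ at all times. Hence $D(r_0N)\le C\sigma^2$.

For $r\ge r_0$ and $\rho r\le r'\le r$, we have trivially $D(r')\le CD(r)$. Use this when $\sigma^2>\delta D(r)$, and Lemma~\ref{lem:step} otherwise. We get $D(\rho r)\le\max\{\rho^{-2b}D(r),C\sigma^2\}$. Iterating down from $r_0N$ and applying Eq.~\eqref{eq:cacc} gives, on every cylinder,
\begin{align}
 \av{x^2}_r\le C\sigma^2(N/r)^{2b},\qquad 1\le r\le8N .
 \label{eq:morrey}
\end{align}
Radii below $r_0$ are covered by enlarging $C$. From now on, let $r=8N/N_\nu$ and $A=\sigma N_\nu^b$, so that $\av{x^2}_r\le CA^2$.

If $\nu\ge1$, then $r=8$. Since $\dot x=-E^\top E(ax-f)$, we get $|x_e(t_0)|\le\int_{t_0-1}^{t_0}(|x_e|+|\dot x_e|)\,dt\le CA$. This is the claim.

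\emph{Step 2: slow couplings.} If $\nu<1$, then $\nu\le64/r^2$. The velocity $v=\dot\theta$ solves Eq.~\eqref{eq:lin} with coefficient $K\cos x$ and forcing $F=-\dot K\sin x$. Let $V^2<\infty$ be the supremum of $\av{v^2}_r$ over all cylinders of radius $r$. Each of them is covered by a bounded number of cylinders of radius $r/2$. Equation~\eqref{eq:cacc} therefore gives
\begin{align}
 r^{-2}[v^2]_r+\av{|E^\top v|^2}_r\le C(V^2r^{-2}+A^2r^{-4}).
 \label{eq:v}
\end{align}
Multiply $v=-E(ax-f)$ by $v$ and by a spatial cutoff, sum by parts, and integrate over time. This gives
\begin{align*}
 \av{v^2}_{r/2}\le CA\bigl(\av{|E^\top v|^2}_r^{1/2}+V/r\bigr).
\end{align*}
Hence $V^2\le CA(V/r+A/r^2)$, that is, $V\le CA/r$. Insert this into Eq.~\eqref{eq:v} and recall that $E^\top v=\dot x$. For every $j$ and $t_0$, we obtain
\begin{align}
 \sum_{|n-j|\le r}\sum_i|v_{n,i}(t_0)|\le CA,\qquad
 [x^2]_r\le2\av{x^2}_r+2r^4\av{\dot x^2}_r\le CA^2 .
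 \label{eq:slice}
\end{align}

\emph{Step 3: individual edges.} At time $t_0$, the sums $Z_n=\sum_i(ax-f)_{n,i}$ satisfy $Z_n-Z_{n-1}=\sum_iv_{n,i}$. The second bound in Eq.~\eqref{eq:slice} gives $|Z_n|\le CA$ for some $n$ in every window of radius $r$. The first bound extends this to all $n$.

On the finite strip we can now write $-v=E\tilde f$ with $\|\tilde f\|_\infty\le CA$. To do so, put $Z_n/|H|$ on each longitudinal edge, and route the remainder within each layer along a spanning tree of $H$. Then $E(ax)=E(f+\tilde f)$, and Lemma~\ref{lem:frozen} gives $\|x(t_0)\|_\infty\le CA$.
\end{proof}

\subsection{Modulations that cause phase slips}

The idea behind the converse is as follows. Strengthening the couplings around a section of a loaded chain raises the flow there until the phases have had time to relax. A much shorter central section relaxes first and adopts the larger flow. The step can then be repeated inside that section.

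To make this exact, we prescribe the motion and solve for the couplings. Consider a path in which edge $k$ joins nodes $k$ and $k+1$, and $x_k=\theta_{k+1}-\theta_k$. At nodes of degree two, $\dot\theta_k=\omega_k+g_k-g_{k-1}$ with $g_k=K_k\sin x_k$. Let $\theta^\circ$ be an equilibrium with flows $f_k$ and a common phase difference $x^\circ$ along the path. Write $(\Delta U)_k=U_{k+1}-2U_k+U_{k-1}$. For any $U_k(t)$,
\begin{align}
 \theta_k=\theta_k^\circ+U_k-U_{k-1},\qquad
 x_k=x^\circ+(\Delta U)_k,\qquad g_k=f_k+\dot U_k
 \label{eq:design}
\end{align}
solves these equations with $K_k=g_k/\sin x_k$. The couplings are admissible if $(x_k,g_k)$ lies in the open connected set
\begin{align*}
 \Omega=\{(x,g):\ 0<x<\pi,\ \sin x<g<\Lambda\sin x\}.
\end{align*}

We first construct a continuum version of $U$. Put $K^\circ=(1+\Lambda)/2$, $f^\circ=K^\circ\sin x^\circ$ and $W^\circ=x^\circ y^2/2+f^\circ t$. For functions on the half-plane $t\le0$, write $JW=(W_{yy},W_t)$, and let $\varrho=(y^2-t)^{1/2}$.

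\begin{lem}
\label{lem:focus}
Let $0<b<\beta$. There are $C,d>0$, depending only on $\Lambda$ and $b$, such that for every $x^\circ\in(0,\pi/2)$ some smooth function $W$ on $t\le0$ has these properties:
\begin{enumerate}
\item[(i)] $W=W^\circ$ for $\varrho\ge C(x^\circ)^{-1/b}$.
\item[(ii)] $JW=(\pi/2,K^\circ)$ for $\varrho\le d$.
\item[(iii)] Everywhere, $W_{yy}\ge x^\circ/C$ and $\operatorname{dist}(JW,\mathbb R^2\setminus\Omega)\ge W_{yy}/C$. The first and second derivatives of $JW$ are bounded by $CW_{yy}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and equal to $0$ on $[2,\infty)$.

\emph{Step 1: a focusing solution.} Take $\varphi,m,\hat a$ for the exponent $b$, and note that $\Lambda_b<\Lambda$. Put $G=m\varphi>0$, and define $w$ by
\begin{align*}
 w'=-\frac{2m\varphi'}{1-b},\qquad w(0)=-\frac{G(0)}{1-b/2}.
\end{align*}
Equation~\eqref{eq:sl} gives $w''=4G/\hat a$. Since $G'=2\xi G/\hat a+m\varphi'$, the function $\xi w'/2-(1-b/2)w-G$ has derivative zero. It also vanishes at $0$. With $\xi=y/(2\sqrt s)$, the function $S_0(y,s)=s^{1-b/2}w(\xi)$ therefore satisfies
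\begin{align*}
 -\partial_sS_0=\hat a\,\partial_y^2S_0=s^{-b/2}G(\xi)>0 .
\end{align*}
For $|\xi|>\xi_0$, the right-hand side is a constant multiple of $\int_0^\infty\tau^{b-1}e^{-|y|\tau-\Lambda_bs\tau^2}d\tau$. Hence $S_0$ extends smoothly to $s=0$, $y\ne0$, and $\partial_y^2S_0$ stays positive there.

Let $S(y,s)$ be the average of $S_0(\lambda y,s)$ against a smooth probability density in $\lambda$, compactly supported in $(\sqrt{\Lambda_b/\Lambda},1)$. This is a convolution in $\log|\xi|$, so it removes the singularities at $\pm\xi_0$. Thus $S$ is smooth on $s\ge0$ away from the origin. It is parabolically homogeneous of degree $2-b$, and $S_{yy}>0$. The ratios $\hat a/\lambda^2$ lie in a compact subinterval of $(1,\Lambda)$. Consequently $(S_{yy},-S_s)$ lies in a convex cone
\begin{align*}
 \mathcal C=\{(x,g):\ x>0,\ a_-x\le g\le a_+x\},\qquad 1<a_-<K^\circ<a_+<\Lambda .
\end{align*}
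Choose $x_1>0$ so that the points of $\mathcal C$ with $x\le x_1$ have distance at least $cx$ from $\mathbb R^2\setminus\Omega$. Let $S_1(y,t)$ be a positive multiple of $S(y,1-t)$ with $\partial_y^2S_1\le x_1/2$. By homogeneity, $\partial_y^2S_1$ is comparable to $(1+\varrho)^{-b}$. The first two derivatives of $JS_1$ are $O((1+\varrho)^{-b-1})$.

\emph{Step 2: changing $J$ near the origin.} Let $P$ be smooth with $JP$ in $\Omega$. We show that $P$ can be modified within $\varrho<1$ so that $JP$ remains in $\Omega$ and equals $(\pi/2,K^\circ)$ near the origin. We use a standard logarithmic cutoff.

Choose a smooth path $JP(0,0)+(X(\tau),Y(\tau))$ in $\Omega$ that equals $JP(0,0)$ for $\tau\le0$ and $(\pi/2,K^\circ)$ for $\tau\ge1$. Set
\begin{align*}
 Z=X(\tau)\,y^2/2+Y(\tau)\,t,\qquad\tau=\epsilon\log(\epsilon/\varrho).
\end{align*}
Then $Z$ is smooth, vanishes for $\varrho\ge\epsilon$, and satisfies $JZ=(X,Y)(\tau)+O(\epsilon)$. On $\varrho\le\epsilon$, the value of $J(P+Z)$ is within $O(\epsilon)$ of the path. It lies in $\Omega$ if $\epsilon$ is small.

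Near the origin, $P+Z=p_0+p_1y+\pi y^2/4+K^\circ t+R$ with constants $p_0,p_1$. The remainder satisfies $R=O(\varrho^3)$, $R_y=O(\varrho^2)$ and $JR=O(\varrho)$. Subtracting $\chi(\varrho/d)R$ changes $J$ by $O(d)$. For small $d$, this completes the modification.

\emph{Step 3: gluing.} Let $S_2$ be the result of applying Step 2 to $S_1$. Put
\begin{align*}
 W=(1-\chi(\varrho))W^\circ+\chi(\varrho/L)S_2,\qquad L=(M/x^\circ)^{1/b}.
\end{align*}
We fix $M$ large and then require $x^\circ\le x_2$, with $x_2$ small. Properties (i) and (ii) are immediate. For (iii) there are three regions.
\begin{itemize}
\item For $\varrho\le2$, we have $JW=JS_2+O(x^\circ)$, which lies in a fixed compact subset of $\Omega$.
\item For $2\le\varrho\le L$, we have $JW=JW^\circ+JS_1\in\mathcal C$, with $x^\circ\le W_{yy}\le x_1$.
\item For $\varrho\ge L$, homogeneity gives $JW=JW^\circ+O(L^{-b})=JW^\circ+O(x^\circ/M)$, and $JW^\circ\in\mathcal C$.
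\end{itemize}
The derivative bounds follow from compactness in the first region and from homogeneity in the other two.

For $x^\circ\ge x_2$, apply Step 2 directly to $W^\circ$, using the curve $g=K^\circ\sin x$ as the path. All bounds are uniform for $x^\circ\in[x_2,\pi/2]$.
\end{proof}

\begin{thm}[Phase slips on a path]
\label{thm:slip}
Let $0<b<\beta$. There are $\eta,C>0$, depending only on $\Lambda$ and $b$, such that the following holds. Suppose a network contains a path with edges $-\ell,\dots,\ell$, whose inner nodes have degree two and whose couplings may range over $[1,\Lambda]$. Start from an equilibrium with $x_k=x^\circ\in(0,\pi/2)$ and $|K_k-K^\circ|\le\eta$ on the path.
\begin{enumerate}
\item[(a)] If $x^\circ\ge C(\ell\min\{1,\sqrt\nu\})^{-b}$, some modulation of rate $\nu$ drives $x_0$ to $\pi/2$ in finite time.
\item[(b)] For all $\nu,B>0$ there is $C'=C'(\Lambda,b,\nu,B)$ such that, if $x^\circ\ge C'\ell^{-b}$, some modulation of rate $\nu$ drives $x_0$ above $B$ in finite time.
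\end{enumerate}
Up to that time, only the couplings and the inner nodes of the path move.
\end{thm}

\begin{proof}
We may assume $\nu\le1$.

(a) Take $W$ from Lemma~\ref{lem:focus}, and use Eq.~\eqref{eq:design} with
\begin{align*}
 U_k(t)=r^2(W-W^\circ)(k/r,\,t/r^2),\qquad t\le0 .
\end{align*}
By (i), $U$ vanishes at early times, so the motion starts at the given equilibrium. If $\ell\ge Cr(x^\circ)^{-1/b}$, then $U_k$ also vanishes for $|k|\ge\ell$. The flows on the two end edges are then unchanged, and the rest of the network stays at rest.

Let $A$ be the value of $W_{yy}$ at $(k/r,t/r^2)$. By (iii),
\begin{align*}
 x_k&=\int_{-1}^1(1-|\tau|)\,W_{yy}\Bigl(\frac{k+\tau}{r},\frac{t}{r^2}\Bigr)d\tau=A+O(A/r),\\
 g_k&=W_t+f_k-f^\circ=W_t+O(\eta A).
\end{align*}
For large $r$ and small $\eta$, the point $(x_k,g_k)$ has distance at least $cA$ from $\mathbb R^2\setminus\Omega$. In particular, $K_k\in(1,\Lambda)$ and $\sin x_k\ge cA$. Property (iii) also gives $|\dot x_k|+|\dot g_k|\le CA/r^2$, and so $|\dot K_k|\le C/r^2$. Any $r\ge C\nu^{-1/2}$ thus yields a modulation of rate $\nu$. By (ii), $x_0(0)=\pi/2$. Taking $r=C\nu^{-1/2}$ proves (a).

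(b) We choose a time $T$ and an integer $R$ below, depending only on $\Lambda,\nu,B$. Take $r$ large enough that also $(R+2)^2+T\le d^2r^2$. For $|k|\le R+1$ and $-T\le t\le0$, the solution from (a) then has
\begin{align*}
 x_k=\pi/2,\qquad g_k=K_k=K_k^*:=K^\circ+f_k-f^\circ .
\end{align*}
Let $c_0=(\Lambda-1)/4$. Assuming $\eta\le c_0$, we have $1+c_0\le K_k^*\le\Lambda-c_0$.

We change the modulation on $[-T,0]$ as follows. Lower $K_0$ linearly to $1$ during a time $T_0=\Lambda/\nu$, and hold it there. Keep $K_k=K_k^*$ for $0<|k|<R$. Set $K_{\pm R}=K^*_{\pm R}/\sin x_{\pm R}$, which leaves the flows on the edges $\pm R$ unchanged. Nodes beyond these two edges move as before.

Put $u_k=\pi/2-x_k$ and $h_k=K_k^*-g_k$. Then $\dot u_k=(\Delta h)_k$ for $|k|\le R$, with $u(-T)=0$ and $h_k=0$ for $|k|=R,R+1$. Moreover,
\begin{align*}
 K_0^*-K_0\le h_0\le2\Lambda,\qquad
 0\le h_k=K_k^*(1-\cos u_k)\le\Lambda|u_k|\quad(0<|k|<R).
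\end{align*}
For $k\ne0$ we have $\dot u_k\ge-2\Lambda|u_k|$, and hence $u_k\ge0$. Also $\sum_{|k|\le R}u_k=0$.

Suppose that $x_0\le B$ throughout. Then $\sum_{k\neq0}h_k\le-\Lambda u_0\le\Lambda B$. Let $w_k=e^{-|k|/\lambda}$ with $\lambda=\max\{1,4\Lambda B/c_0\}$. We have $(\Delta w)_0\le-1/\lambda$, and $(\Delta w)_k\le2/\lambda^2$ for $k\ne0$. Therefore
\begin{align*}
 \frac{d}{dt}\sum_kw_ku_k=\sum_kh_k(\Delta w)_k\le\frac{c_0/2-h_0}{\lambda}.
\end{align*}
We have $h_0\ge0$ during the ramp and $h_0\ge c_0$ after it. At $t=0$, the sum $\sum_kw_ku_k$ is thus at most $-c_0(T-2T_0)/(2\lambda)$. It is also at least $u_0\ge-B$. Fixing $T>2T_0+2\lambda B/c_0$ gives a contradiction, whatever the value of $R$.

It remains to check the couplings $K_{\pm R}$. For $k\ne0$ we have $\dot u_k\le h_{k-1}+h_{k+1}$. Gronwall's inequality for $\max_{k\ne0}e^{|k|}u_k$ gives $u_k\le e^{CT-|k|}$. For large $R$, both $u_{\pm R}$ and $\dot u_{\pm R}$ are as small as we wish. Hence $K_{\pm R}$ is admissible and has rate $\nu$.
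\end{proof}

\subsection{The sharp threshold}

Theorems~\ref{thm:safe} and~\ref{thm:slip} combine to give our main result.

\begin{thm}[Sharp size exponent]
\label{thm:main}
Fix a connected cross-section $H$, a ratio $\Lambda>1$, and exponents $0<b<\beta(\Lambda)<b'<1$.
\begin{enumerate}
\item[(a)] For all $N\ge2$ and $0<\nu\le\infty$,
\begin{align}
 c\le\sigma_{\rm fr}(N)\le\Lambda,\qquad
 c\,N_\nu^{-b'}\le\sigma_{\rm dyn}(N,\nu)\le C\,N_\nu^{-b}.
\end{align}
\item[(b)] For every $\nu>0$ there is $C'=C'(\Lambda,b,\nu)$ with the following property. Let $C'N^{-b}\le x^\circ<\pi/2$. Start with all couplings equal to $K^\circ$, in the state $\theta_{n,i}=nx^\circ$, with $\omega$ chosen so that this state is locked. Then there is a modulation of rate $\nu$ and some period $T$ under which the solution converges to an exponentially stable motion with
\begin{align*}
 x(t+T)=x(t)+2\pi z
\end{align*}
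for a nonzero integer vector $z$. In particular, two adjacent oscillators have different mean frequencies.
\end{enumerate}
\end{thm}

\begin{proof}
Any solution on the chain gives a solution on the strip: copy its phases and couplings to every row, and keep the transverse couplings constant.

(a) The lower bounds are Lemma~\ref{lem:frozen} and Theorem~\ref{thm:safe}. No edge carries a flow above $\Lambda$, so $\sigma_{\rm dyn}\le\sigma_{\rm fr}\le\Lambda$. This proves the upper bounds when $N_\nu$ is bounded. For large $N_\nu$, apply Theorem~\ref{thm:slip}(a) to the uniformly loaded chain, with $\ell=\lfloor N/2\rfloor-1$ and $x^\circ=CN_\nu^{-b}$. The load is at most $K^\circ x^\circ$.

(b) Assume $\nu\le1$, and work first on the chain. There $\dot x=\Delta g$, with boundary values $g=f^\circ$. Apply Theorem~\ref{thm:slip}(b) with $B=4\Lambda^2/\nu+3\pi$. Once $x_0>B$, return all couplings linearly to $K^\circ$ during a time $\Lambda/\nu$, and hold them there. We now regard this modulation as a fixed function of time. By continuity, it drives $x_0$ above $B$ for all initial states near $x^\circ\mathbf 1$.

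During the return, $x_0$ changes by at most $4\Lambda^2/\nu$. Afterwards,
\begin{align*}
 -2K^\circ(1+\sin x_k)\le\dot x_k\le2K^\circ(1-\sin x_k),
\end{align*}
so no $x_k$ changes by more than $2\pi$. The frozen dynamics is a gradient flow whose equilibria, given by $\sin x_k=\sin x^\circ$, are isolated. The solution therefore converges to one of them, and the limit has $x_0>\pi$.

The Jacobian $K^\circ\Delta\operatorname{diag}(\cos x_k)$ at an equilibrium is similar to a symmetric matrix that is congruent to $-\operatorname{diag}(\cos x_k)$. All equilibria are thus hyperbolic, and the stable ones are $x^\circ\mathbf 1+2\pi z$ with integer $z$. The stable manifolds of the others have measure zero, and finite-time flow maps are diffeomorphisms. Hence there are initial states $\tilde x$, arbitrarily close to $x^\circ\mathbf 1$, that converge to $x^\circ\mathbf 1+2\pi z$ with $z_0\ge1$.

We steer from $x^\circ\mathbf 1$ to $\tilde x$ in a preliminary unit time interval. Use Eq.~\eqref{eq:design} on the whole chain, with zero boundary values for $U$, so that $\Delta$ is invertible. Let $U$ be cubic in time, with $U=\dot U=0$ at the start, and with
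\begin{align*}
 \Delta U=\tilde x-x^\circ\mathbf 1,\qquad\dot U=K^\circ\sin\tilde x-f^\circ\mathbf 1
\end{align*}
at the end. The couplings begin and end at $K^\circ$. They are admissible and have rate $\nu$ if $\tilde x$ is close enough to $x^\circ\mathbf 1$.

Copy the combined modulation to the strip, and let $\Psi_T$ be its time-$T$ flow map on phase differences. The locked state $x^*$ is carried to the exponentially stable equilibrium $x^*+2\pi z$ as $T\to\infty$. On a small closed ball around $x^*$, the map $\Psi_T-2\pi z$ therefore converges in $C^1$ to the constant $x^*$. For large $T$ it is a contraction of the ball into itself. Repeat the modulation with period $T$. The fixed point of the contraction gives the stated motion.
\end{proof}

\subsection{A sufficient condition on arbitrary networks}

Theorem~\ref{thm:main} shows that a certificate for moving couplings must depend on the size of the network, even on trees. We now give an edge-wise certificate in the a posteriori form of Ref.~\cite{Bacic2}. It accounts for the time dependence through a power of the spectral condition number.

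Choose any phases $\theta^\circ$, with $x^\circ=E^\top\theta^\circ$, any flow $f^\circ$ with $Ef^\circ=\omega$, and limits $0<\gamma_e<\pi/2$. Define
\begin{align*}
 \hat K_e=\frac{\overline K_e+\underline K_e\cos\gamma_e}{2},\qquad
 \varepsilon=\max_e\frac{\overline K_e-\hat K_e}{\hat K_e}<1,\qquad
 \vartheta^2=\sum_e\max_{K\in\{\underline K_e,\overline K_e\}}\frac{(K\sin x_e^\circ-f_e^\circ)^2}{\hat K_e}.
\end{align*}
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest nonzero eigenvalues of $\hat L=E\hat KE^\top$, and put $\kappa=\lambda_+/\lambda_-$. Let $R_e=(E^\top\hat L^+E)_{ee}$ be the effective resistance across $e$.

\begin{thm}[Certificate for moving couplings]
\label{thm:general}
For any $q\in(\varepsilon^2,1)$, set
\begin{align}
 \Gamma=\frac{\kappa^q-1+q}{(1-q)(q-\varepsilon^2)},\qquad\chi_e=\vartheta\sqrt{\Gamma R_e}.
\end{align}
Suppose that $|x_e^\circ|+\chi_e<\gamma_e$ on every edge. Then every frozen network has a locked state. For every modulation, a solution starting at $\theta^\circ$ or at one of these locked states satisfies $|x_e(t)-x_e^\circ|\le\chi_e$ for all $e$ and all $t\ge0$.
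\end{thm}

\begin{proof}
Put $y=\hat K^{1/2}(x-x^\circ)$. By the Cauchy--Schwarz inequality, $|x_e-x_e^\circ|^2\le R_e\|y\|^2$. By continuity, it suffices to prove $\|y\|^2\le\Gamma\vartheta^2$ for as long as all $|x_e|\le\gamma_e$.

In this range, $K_e(\sin x_e-\sin x_e^\circ)=a_e(x_e-x_e^\circ)$ with $|a_e/\hat K_e-1|\le\varepsilon$. Thus
\begin{align*}
 \dot y=-M(y+w),\qquad M=\hat K^{1/2}E^\top E\hat K^{1/2},\qquad\|w\|\le\varepsilon\|y\|+\vartheta .
\end{align*}
It follows that $\|w\|^2\le q\|y\|^2+B$ with $B=q\vartheta^2/(q-\varepsilon^2)$. If the solution starts at $\theta^\circ$, extend it by $y=w=0$ to negative times.

The vector $y$ lies in the range of $M$, whose nonzero eigenvalues $\lambda_j$ are those of $\hat L$. In an orthonormal eigenbasis, $\frac{d}{dt}y_j^2\le\lambda_j(w_j^2-y_j^2)$. For $\mu\in[\lambda_-,\lambda_+]$, define
\begin{align*}
 V(\mu,t)=\sum_j\min\{1,\mu/\lambda_j\}\,y_j^2,\qquad
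 S(\mu,t)=\sum_{\lambda_j\ge\mu}\frac{\mu}{\lambda_j}\,y_j^2 .
\end{align*}
Then
\begin{align}
 \partial_tV\le\mu\Bigl(B+q\sum_{\lambda_j<\mu}y_j^2-(1-q)\sum_{\lambda_j\ge\mu}y_j^2\Bigr)\le\mu\,(B+qV-S).
 \label{eq:V}
\end{align}
At $\mu=\lambda_-$ we have $S=V$, so $V(\lambda_-,t)\le B/(1-q)$ at all times.

Away from the eigenvalues, $\mu\,\partial_\mu V=S$. Let $\mu$ increase from $\lambda_-$ according to $\dot\mu=\mu^2$, reaching $\lambda_+$ at the time of interest. Along this curve, Eq.~\eqref{eq:V} gives $\frac{d}{dt}V\le(\dot\mu/\mu)(B+qV)$. Hence
\begin{align*}
 \|y\|^2=V(\lambda_+,t)\le\kappa^q\Bigl(\frac{B}{1-q}+\frac Bq\Bigr)-\frac Bq=\Gamma\vartheta^2 .
\end{align*}

For constant couplings, the gradient flow from $\theta^\circ$ thus stays in a compact set of cohesive states. Any limit point is a locked state obeying the same bounds. A solution starting at such a state can be extended as a constant to negative times, using the corresponding frozen couplings. The argument above then applies to it as well.
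\end{proof}

For example, $\varepsilon=0.1$, $\kappa=10^4$ and $q=0.05$ give $\sqrt\Gamma<4.1$. The usual Lyapunov function $\|\theta-\theta^\circ\|^2$, which corresponds to using $\mu=\lambda_-$ alone, gives $\sqrt\kappa/(1-\varepsilon)>110$ instead. The condition is only sufficient, and it does not recover the exponent $\beta$ on strips.

\section{Examples and applications}

\subsection{Chains with random frequencies}

A chain with independent random frequencies and constant couplings needs couplings of order $N^{1/2}$ to lock~\cite{SM}. Worst-case fluctuations of the couplings change this exponent.

\begin{cor}
Let the frequencies on a chain be i.i.d.\ with finite nonzero variance, shifted to have sum zero. Let the couplings range over $[N^\alpha,\Lambda N^\alpha]$ with $\alpha>1/2$. With probability tending to one as $N\to\infty$, all frozen networks have a locked state, and the following holds.
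\begin{enumerate}
\item[(a)] If $\alpha>1/2+\beta$, every modulation keeps the initially locked chain cohesive.
\item[(b)] If $\alpha<1/2+\beta$, some modulation makes an edge of the initially locked chain slip by more than $2\pi$.
\end{enumerate}
\end{cor}

\begin{proof}
Rescale time so that the couplings lie in $[1,\Lambda]$. The equilibrium flows are then $f_k=-N^{-\alpha}\sum_{n\le k}\omega_n$. By Donsker's theorem, $N^{\alpha-1/2}f$ converges to a multiple of a Brownian bridge. The load is thus of order $N^{1/2-\alpha}$ in probability. This gives the frozen statement, and Theorem~\ref{thm:safe} gives (a).

For (b), choose $b\in(\alpha-1/2,\beta)$. The bridge is continuous and almost surely nonzero at its midpoint. Hence, for every $\epsilon>0$ there is $c_\epsilon>0$ such that the following holds with probability at least $1-\epsilon$ for large $N$. The middle edge $j$ has $|f_j|\ge c_\epsilon N^{1/2-\alpha}$, and $|f_k/f_j-1|\le\eta/K^\circ$ for $|k-j|\le c_\epsilon N$. By symmetry, assume $f_j>0$. Start with $K_k=K^\circ f_k/f_j$ on this segment, so that its phase differences all equal $\arcsin(f_j/K^\circ)$. Theorem~\ref{thm:slip}(b) applies with $B=3\pi$ for large $N$.
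\end{proof}

\subsection{Adaptive networks and power transmission}

\textbf{Slow adaptation.} Theorem~\ref{thm:safe} applies to any adaptation rule on a strip that keeps the couplings in $[1,\Lambda]$ and changes them at rate at most $\nu$. If $\nu=O(N^{-2})$, an initially locked strip stays cohesive up to a load independent of $N$. By Theorem~\ref{thm:main}, no guarantee based only on the interval and the rate can achieve this when $\min\{1,\nu\}N^2\to\infty$. A particular rule, such as the Hebbian rule in Ref.~\cite{Bacic2}, may behave better than the worst case.

\textbf{Inertia and grids.} Theorem~\ref{thm:slip}(a) also holds for the swing equation, in which a term $\mu\ddot\theta$ with a common inertia $\mu>0$ is added to the left of Eq.~\eqref{eq:model}. One adds $\mu\ddot U_k$ to $g_k$ in Eq.~\eqref{eq:design}. By Lemma~\ref{lem:focus}(iii), this term is $O(\mu A/r^2)$ and its derivative is $O(\mu A/r^4)$, so the proof goes through with $C$ depending on $\mu$. The constants in the upper bounds of Theorem~\ref{thm:main} do not depend on $H$. Those bounds therefore also hold for square and cubic grids of side $N$.

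\textbf{Size of the effect.} A voltage band of $\pm5\%$ corresponds to $\Lambda\approx1.22$, for which Eq.~\eqref{eq:small} gives $\beta\approx0.1$. The asymptotic loss is then about a factor of two for each thousandfold increase in length. It is much stronger for wide intervals, since $\beta\to1$ as $\Lambda\to\infty$. Our destabilizing modulations set each coupling independently. We do not claim that voltage changes alone can produce them.

\section{Conclusion}

Phase locking of every frozen network does not imply that synchronization persists when the couplings move, however narrow their range and however small their rate. For first-order Kuramoto chains and strips, the worst-case safe load scales as $N_\nu^{-\beta+o(1)}$, with the same exponent for every fixed cross-section. At any fixed rate, a periodic modulation can cause permanent desynchronization at loads of this order. On general networks, an edge-wise certificate remains available at the cost of a power of the condition number, and this power is small when the intervals and the angle limits are narrow.

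We have not determined whether the $o(1)$ in the exponent can be removed. The sharp exponent for lattices in two or more dimensions is also open, as is the effect of random, uncoordinated fluctuations of the couplings.

\end{document}
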